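# One Projection Suffices: A Short Regret Analysis of Diversity-Aware Prompt Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt router must learn which of several generative models gives the best balance of fidelity and diversity for each prompt. Jafari and Farnia (2026) proposed the DAK-UCB contextual bandit for this task. For its phased variant, Sup-DAK-UCB, they stated the regret bound $\widetilde O\big(\sqrt{GT\Gamma_T^{(s)}}+\lambda\sqrt{GT\Gamma_T^{(D)}}\big)$. Their analysis tracks two regressions and treats variance, bias and information gain by separate matrix calculations. In this paper, we give a short, self-contained proof for the same algorithm and confidence radii. We merge the two regressions, exchange the loops over rounds and stages, and obtain all the linear algebra from the length of one Gram–Schmidt residual. The resulting bound has explicit constants and holds for every positive ridge parameter.

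## 1 Introduction

Generative models differ in the prompts they handle well and in how varied their answers are. A user with access to several models therefore faces a contextual bandit problem, with the prompt as the context. PAK-UCB (Hu et al., 2025) addresses this problem by fitting each model's fidelity with kernel ridge regression (KRR). DAK-UCB (Jafari & Farnia, 2026) adds a second regression for diversity.

The main theorem of Jafari and Farnia, stated informally as their Theorem 1 and formally as their Theorem 2, bounds the regret of the phased algorithm Sup-DAK-UCB. Its proof passes through four lemmas, on independence, confidence intervals, stage invariants and sums of widths. It uses an operator inequality for the variance, an operator-norm estimate for the bias, and rank-one determinant updates for the information gain.

In this work, we replace these three calculations by one. We attach a private orthogonal coordinate to each prompt's feature vector and project it onto the earlier vectors. The two components of the residual bound the bias and the variance, and the product of the residual lengths gives the information gain. Beyond this projection, the proof needs only a Chernoff bound and a geometric series. Our contributions are:

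- Reducing the fidelity and diversity regressions exactly to a single regression,
- Deriving all required KRR estimates from one projection,
- Proving the regret theorem with explicit constants and no factor for summing over stages,
- Clarifying the roles of the reward range and the diversity snapshots in the original statement.

## 2 Related Works

**Phased Contextual Bandits.** The staged construction is due to Auer (2002). So are the elimination argument and the observation that a stage's design does not depend on its own rewards. Our exchange of loops is a way of proving that observation. Chu et al. (2011) adapted the construction to ridge regression, Valko et al. (2013) to kernels, and Hu et al. (2025) to per-model regressions. Valko et al. bound variance and bias separately, and then control the widths by a further eigenvalue-perturbation argument. Using the geometric growth of the stage sizes to save a logarithm is an idea of Li et al. (2019); see also Takemura et al. (2021).

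**Geometry of Kernel Regression.** It is well known that KRR is interpolation with a regularized kernel (Kanagawa et al., 2018, Section 3.4). Both conclusions of our Lemma 1 are also known. The first follows from Proposition 1 of Vakili et al. (2021), who use it for fixed-design confidence intervals. The second underlies the elliptical potential lemma (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011). The phased analyses we know establish these facts by separate arguments. Our contribution is a shorter route to the theorem, in which one computation gives both. We use none of the cited results as a black box.

## 3 Preliminaries

### 3.1 Notations and Definitions

There are $G$ generative models and $T$ rounds. In round $i$, the learner sees an i.i.d. prompt $t_i\sim P_T$, selects a model $g_i$, and draws a fresh output $x_i\sim P_{g_i}(\cdot\mid t_i)$. The prompt kernel $k_{\mathcal T}$ has reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\phi$. The output kernel is $k_{\mathcal X}$.

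### 3.2 Diversity-Aware Regret

Model $g$ has fidelity $s_g(t)$ and diversity penalty $D_g(t)$. For $\lambda\ge0$, define

$$
J_g=s_g-\lambda D_g,\qquad \mathrm{Regret}(T)=\sum_{i=1}^T\Big(\max_gJ_g(t_i)-J_{g_i}(t_i)\Big).
$$

We write $\Delta=\sup_{t,g,g'}\big(J_g(t)-J_{g'}(t)\big)$ for the largest possible regret in one round.

## 4 A One-Projection Analysis of Sup-DAK-UCB

Sup-DAK-UCB passes each prompt through stages of increasing accuracy. At each stage it exploits, discards inferior models and moves on, or explores a model whose confidence interval is too wide.

The analysis rests on three observations. First, the two regressions use the same prompts and hence the same weights, so the algorithm is in effect regressing on one label with mean $J_g$. Second, the run is unchanged if we process stage 1 for all prompts, then stage 2, and so on. In this order, each stage is a fixed-design regression. Third, one projection bounds both the error of this regression and the number of wide intervals it can produce.

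**Theorem 1 (Informal regret bound).** *Under Assumptions 1–3 in Appendix A, with probability at least $1-\delta$, Sup-DAK-UCB satisfies*

$$
\mathrm{Regret}(T)=\widetilde O\Big(\sqrt{G\,T\,\Gamma_T^{(s)}}\Big)+\lambda\,\widetilde O\Big(\sqrt{G\,T\,\Gamma_T^{(D)}}\Big).
$$

Appendix A contains the explicit statement and its complete proof. The hidden constants depend on the noise level, the RKHS norm bounds, the ridge parameter $\alpha$, and $\Delta$. The original proof tacitly takes $\Delta\le4$ in its Lemma 3 and uses $\alpha\ge1$ in its Lemma 4. We need neither restriction. Appendix B discusses $\Delta$ and shows that the theorem covers both snapshot schedules that appear in the original paper.

## 5 Conclusion

We derived the regret bound of Sup-DAK-UCB from one projection, a Chernoff bound and a geometric series. Like the original theorem, our result concerns the phased algorithm and assumes unbiased labels. Accounting for the bias of labels built from the learner's own archive is a natural direction for future work.

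## Appendix A: Regret Analysis of Sup-DAK-UCB

### A.1 Assumptions

We use the three assumptions of Jafari and Farnia (2026).

**Assumption 1 (Normalized kernels).** Both kernels are positive semidefinite, with $k_{\mathcal T}(t,t)=k_{\mathcal X}(x,x)=1$.

**Assumption 2 (Sub-Gaussian noise).** The labels are $y_i^{(s)}=s_{g_i}(t_i)+\varepsilon_i^{(s)}$ and $y_i^{(D)}=D_{g_i}(t_i)+\varepsilon_i^{(D)}$. Given the history, including $t_i$ and $g_i$, each noise variable satisfies $\mathbb E\,e^{u\varepsilon}\le e^{u^2\sigma^2/2}$ for all real $u$.

**Assumption 3 (RKHS boundedness).** For every $g$, $\|s_g\|_{\mathcal H}\le B_s$ and $\|D_g\|_{\mathcal H}\le B_D$.

In particular, $\Delta\le2(B_s+\lambda B_D)$. We need Assumption 2 only in exploration rounds, and the two noises in a round may be dependent.

### A.2 KRR Notation and Information Gain

For $\Psi\subseteq[T]$, let $K_\Psi$ be the kernel matrix of the prompts indexed by $\Psi$, and let

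$$
\gamma(\Psi)=\tfrac12\log\det(I+\alpha^{-1}K_\Psi),\qquad\alpha>0.
$$

For a round $i$, put $\Psi_{<i}=\{j\in\Psi:j<i\}$ and $\mathbf k=(k_{\mathcal T}(t_j,t_i))_{j\in\Psi_{<i}}$. The KRR prediction at $t_i$ is $\sum_{j\in\Psi_{<i}}a_jy_j$, with weights and deviation given by

$$
a=(K_{\Psi_{<i}}+\alpha I)^{-1}\mathbf k,\qquad \widehat\sigma_i^2=\frac{1-\mathbf k^\top a}{\alpha}\le\frac1\alpha .
$$

By the Woodbury identity, $\widehat\sigma_i^2$ equals the expression $\phi(t_i)^\top(\Phi^\top\Phi+\alpha I)^{-1}\phi(t_i)$ of the original paper, where $\Phi$ has rows $\phi(t_j)$, $j\in\Psi_{<i}$.

### A.3 The Phased Algorithm

Let $T\ge3$, $\delta\in(0,1)$, $M=\lceil\log_2T\rceil$ and $q_m=2^{1-m}$. Set

$$
\eta=\sigma\sqrt{2\log(2GMT/\delta)},\qquad\beta^{(s)}=B_s\sqrt\alpha+\eta,\qquad\beta^{(D)}=B_D\sqrt\alpha+\eta,\qquad\beta=\beta^{(s)}+\lambda\beta^{(D)}.
$$

For each model $g$ and stage $m$, the algorithm keeps a fidelity index set and a diversity index set. They start empty and always receive the same rounds, so we call both $\Psi_g^m$. With $a$ and $\widehat\sigma_i$ computed from $\Psi_g^m$, the algorithm's width and optimistic score are therefore

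$$
w_{g,i}^m=\beta\,\widehat\sigma_i,\qquad\widetilde J_{g,i}^m=\sum_ja_j\big(y_j^{(s)}-\lambda y_j^{(D)}\big)+w_{g,i}^m.\tag{1}
$$

For the same reason, the two information gains coincide. In terms of the final index sets,

$$
\Gamma_T^{(s)}=\Gamma_T^{(D)}=\Gamma:=\max_{g,m}\gamma(\Psi_g^m).
$$

Round $i$ starts at stage $m=1$ with all models as candidates. At each stage it follows the first applicable rule.

1. **Exploit.** If all candidate widths are at most $T^{-1/2}$, select a candidate with the largest score.
2. **Eliminate.** If all candidate widths are at most $q_m$, keep the candidates whose score is within $2q_m$ of the largest, and go to stage $m+1$.
3. **Explore.** Select a candidate $g$ whose width exceeds $q_m$, and add $i$ to $\Psi_g^m$.

Since $q_M\le T^{-1/2}$, every round ends by stage $M$. The original paper leaves the choice among eligible models open, and we take the smallest index. The proof below works equally for any rule that uses only the prompts, eligible models and widths.

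In a round ending at stage $m$, the labels are fixed functions of $(g_i,t_i,x_i)$ and the snapshot $\mathcal D_{g_i}^m$. This snapshot is the archive of the model's prompt–output pairs, frozen when stage $m$ is first entered. Jafari and Farnia use a fidelity score of $(t_i,x_i)$ and

$$
y_i^{(D)}=\frac1{\max\{1,|\mathcal D_{g_i}^m|\}}\sum_{(t',x')\in\mathcal D_{g_i}^m}k_{\mathcal T}(t_i,t')^2\,k_{\mathcal X}(x_i,x')^2.\tag{2}
$$

Our proof does not depend on this formula, and it allows the labels to use fresh randomness.

### A.4 Regret Bound

**Lemma 1 (One projection).** *For every $\Psi\subseteq[T]$, the following hold.*

*(a) For each round $i$ and each $f\in\mathcal H$, we have $\|a\|_2\le\widehat\sigma_i$ and $\big|f(t_i)-\sum_ja_jf(t_j)\big|\le\sqrt\alpha\,\|f\|_{\mathcal H}\,\widehat\sigma_i$.*

*(b) $\prod_{i\in\Psi}(1+\widehat\sigma_i^2)=e^{2\gamma(\Psi)}$.*

*Proof.* The vectors $v_j=(\phi(t_j),\sqrt\alpha\,e_j)\in\mathcal H\oplus\mathbb R^T$ have Gram matrix $K_{[T]}+\alpha I$. Hence $\sum_ja_jv_j$ is the orthogonal projection of $v_i$ onto the span of $\{v_j:j\in\Psi_{<i}\}$. Put $h=\phi(t_i)-\sum_ja_j\phi(t_j)$. We compute the squared length of the residual, on the left in coordinates and on the right by Pythagoras:

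$$
\|h\|^2+\alpha\|a\|_2^2+\alpha=\Big\|v_i-\sum_ja_jv_j\Big\|^2=1+\alpha-\mathbf k^\top a=\alpha(1+\widehat\sigma_i^2).
$$

Thus $\|h\|^2+\alpha\|a\|_2^2=\alpha\widehat\sigma_i^2$. This gives (a), because the error in (a) is $|\langle f,h\rangle|$. Part (b) follows because the Gram determinant $\det(K_\Psi+\alpha I)$ is the product of the squared residual lengths over $i\in\Psi$. ∎

**Lemma 2 (Optimism).** *With probability at least $1-\delta$, for all $i,g,m$,*

$$
J_g(t_i)\le\widetilde J_{g,i}^m\le J_g(t_i)+2w_{g,i}^m.\tag{3}
$$

*Proof.* Draw the prompts and independent seeds $\omega_{i,m}$ in advance, as in the random-table model (Lattimore & Szepesvári, 2020). If round $i$ ends at stage $m$, generate its output and labels from $\omega_{i,m}$. This preserves the law of the run.

Now execute stage 1 for all rounds in time order, then stage 2 for the unfinished rounds, and so on. The run is unchanged. Indeed, a stage-$m$ step uses only its round's prompt and candidates, the earlier stage-$m$ steps, and a snapshot consisting of rounds that ended below stage $m$.

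Fix $(i,g,m)$, and condition on all prompts and all seeds of stages below $m$. This fixes the rounds reaching stage $m$, their candidates, and the stage-$m$ snapshots. The exploration decisions at stage $m$ then depend only on widths, which involve no labels. By induction over rounds, $\Psi_g^m$ is fixed too, and so are $a$ and $\widehat\sigma_i$.

The rounds $j\in\Psi_g^m$ use distinct stage-$m$ seeds, so their label pairs are independent. The law of each pair is determined by its model, prompt and snapshot, and is therefore the conditional law in Assumption 2. By Hölder's inequality, $\varepsilon_j=\varepsilon_j^{(s)}-\lambda\varepsilon_j^{(D)}$ is $(1+\lambda)\sigma$-sub-Gaussian. The Chernoff bound gives

$$
\Big|\sum_ja_j\varepsilon_j\Big|\le(1+\lambda)\,\eta\,\|a\|_2
$$

except with probability at most $\delta/(GMT)$. On this event, Lemma 1(a) with $f=J_g$ yields

$$
\Big|\sum_ja_j\big(J_g(t_j)+\varepsilon_j\big)-J_g(t_i)\Big|\le\big(\sqrt\alpha\,(B_s+\lambda B_D)+(1+\lambda)\eta\big)\widehat\sigma_i=w_{g,i}^m.
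$$

By (1), this is (3). A union bound over the $GMT$ triples completes the proof. ∎

**Theorem 2 (Sup-DAK-UCB regret).** *Let $\kappa=1+1/\alpha$ and $N=2\kappa\beta^2G\Gamma$. Under Assumptions 1–3, with probability at least $1-\delta$,*

$$
\mathrm{Regret}(T)\le2\sqrt T+\Delta\min\{T,N\}+16\sqrt{2NT}.\tag{4}
$$

*In particular,*

$$
\mathrm{Regret}(T)\le2\sqrt T+(32+\sqrt2\,\Delta)\sqrt\kappa\,\Big(\beta^{(s)}\sqrt{GT\,\Gamma_T^{(s)}}+\lambda\beta^{(D)}\sqrt{GT\,\Gamma_T^{(D)}}\Big).\tag{5}
$$

*Proof.* Assume (3). Fix a round and let $J^*=\max_gJ_g(t_i)$. At an elimination step, every candidate scores at most $J^*+2q_m$, while an optimal candidate scores at least $J^*$. So an optimal model is never eliminated, and every survivor has $J_g(t_i)\ge J^*-4q_m=J^*-8q_{m+1}$. Exploring therefore costs at most $8q_m$ at a stage $m\ge2$, and at most $\Delta$ at stage 1. An exploited model scores at least $J^*$, so exploiting costs at most $2T^{-1/2}$.

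Let $n_m$ be the number of rounds that explore at stage $m$. Each has $\beta\widehat\sigma_i>q_m$. Since $u\le(1+u)\log(1+u)\le\kappa\log(1+u)$ on $[0,1/\alpha]$, Lemma 1(b) gives

$$
n_mq_m^2\le\kappa\beta^2\sum_g\sum_{i\in\Psi_g^m}\log(1+\widehat\sigma_i^2)\le N.
$$

Exploitation and stage 1 thus contribute at most the first two terms of (4). For any $x>0$, the remaining rounds contribute at most

$$
\sum_{m\ge2}8q_mn_m\le8xT+8N\sum_{m:\,q_m>x}\frac1{q_m}\le8xT+\frac{16N}x.
$$

Taking the infimum over $x$ proves (4). Then (5) follows from $\min\{T,N\}\le\sqrt{NT}$. ∎

**Recovering the original forms.** Once $T>\alpha/\beta^2$, the first round explores, so $2\Gamma\ge\log(1+1/\alpha)$. The term $2\sqrt T$ in (5) is then absorbed, which gives Theorem 1. If $\Gamma$ is replaced by the worst-case information gain, the term is absorbed for every $T$.

The original theorem is also phrased in terms of an effective dimension. We take the usual one, $d_{\rm eff}=\max_{g,m}\operatorname{tr}\big(K_{\Psi_g^m}(K_{\Psi_g^m}+\alpha I)^{-1}\big)$. Each eigenvalue $u$ of $K_{\Psi_g^m}/\alpha$ lies in $[0,T/\alpha]$ and satisfies $\log(1+u)\le\big(1+\log(1+u)\big)\frac u{1+u}$. Hence $2\Gamma\le\big(1+\log(1+T/\alpha)\big)d_{\rm eff}$, and (5) gives the form $(1+\lambda)\,\widetilde O\big((1+\sqrt\alpha)\sqrt{d_{\rm eff}GT}\big)$.

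## Appendix B: Additional Remarks on the Original Statement

The proof in Appendix A does not use this appendix.

### B.1 The Reward Range

The middle term of (4) is at most $4\sqrt{NT}$ if $\Delta\le4$, as in the original proof, or if $T\ge\Delta^2N$. In either case, the constants in Theorem 1 do not depend on $\lambda$.

For general labels, the term cannot be dropped. Take a single prompt, $G=2$, $\alpha=1$ and noiseless labels. Let $s_1=s_2=D_1=0$, $D_2=1$, $B_s=\sigma=0$ and $B_D=1$, and let $\lambda\ge2$ be an integer. A model with $n$ samples has width $\lambda/\sqrt{n+1}$, so stage 1 explores each model $\lambda^2-1$ times. For $T=2(\lambda^2-1)$, the regret is $\lambda T/2$, although $\Gamma=\log\lambda$.

### B.2 The Snapshot Schedule

The text and Lemma 1 of Jafari and Farnia use one fixed snapshot per model and stage, as we did. Their pseudocode instead refreshes the snapshots in every round. Under their assumptions, the two versions make the same decisions, for the following reason.

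**Proposition 1.** *Suppose the archives start empty, the diversity label is (2), and exploration uses the smallest eligible index. For either schedule, Assumptions 1 and 2 imply that almost surely $y_i^{(D)}=D_{g_i}(t_i)=0$ in every exploration round.*

*Proof.* A model without data has width $w_0=\beta/\sqrt\alpha$. If $w_0\le T^{-1/2}$, no round explores. Otherwise, let $m_0$ be the first stage with $q_{m_0}<w_0$. Earlier stages never collect data and give all models equal scores, so every round reaches $m_0$ with all models as candidates.

Call a sequence of at most $T$ prompts *$g$-opening* if its last round explores $g$ at stage $m_0$ and all its earlier rounds explore models $g'<g$ at that stage. This is a property of the prompts alone. In the last round, the archive of $g$ is empty, so the diversity label is zero. Assumption 2 makes labels unbiased. Hence, almost surely, $D_g(t_n)=0$ whenever $(t_1,\dots,t_n)$ is $g$-opening. Since the prompts are i.i.d., the same holds for each of their finitely many subsequences.

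Suppose now that round $i$ explores $g$, at any stage. In this round, every $g'<g$ has stage-$m_0$ width at most $q_{m_0}$. Keep only $t_i$ and the earlier prompts indexed by $\bigcup_{g'<g}\Psi_{g'}^{m_0}$, and run the algorithm on this subsequence. Inductively, the models $g'<g$ have the same stage-$m_0$ widths as before, while $g$ keeps width $w_0$, which forces exploration. Each earlier round therefore explores the same model as before, and the last round explores $g$.

The subsequence is thus $g$-opening, so $D_g(t_i)=0$. Finally, $y_i^{(D)}$ is nonnegative with conditional mean zero, so it vanishes almost surely. ∎

Labels from exploitation rounds are never used. Both versions therefore act as the algorithm whose diversity label is identically zero, and Theorem 2 applies to both.

Proposition 1 also shows that Assumption 2 is very restrictive for the label (2), which is why we proved Theorem 2 for general labels. For a nondegenerate example, draw a fresh pair $t'\sim P_T$, $x'\sim P_{g_i}(\cdot\mid t')$ and use $y_i^{(D)}=k_{\mathcal T}(t_i,t')^2k_{\mathcal X}(x_i,x')^2$. This label lies in $[0,1]$ and is unbiased for the inverse joint Rényi kernel entropy penalty of Jafari and Farnia. By Hoeffding's lemma, it meets Assumption 2 for every $\sigma\ge1/2$, at the cost of one extra generation per exploration round.
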